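\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\LL}{\mathrm{L}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\vertk}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}

\begin{document}

\begin{center}
{\LARGE\sc A short proof of the limit theorem for the Henze--Jim\'enez-Gamero--Meintanis test of multinormality\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} Henze, Jim\'enez-Gamero and Meintanis test for multivariate normality by multiplying the empirical cosine transform and the empirical moment generating function of the scaled residuals. Their main theorem says that, under normality, the resulting process has a Gaussian limit in the $L^2$-space with weight $\exp(-\gamma\|t\|^2)$, for each $\gamma>1$. We give a short proof of this theorem in its full range. The process is linearized at one fixed argument at a time, and completing a square supplies the bound needed for dominated convergence. The proof uses neither extreme value theory nor a linear expansion of the sample covariance matrix. It also applies to residuals of multivariate GARCH models.}

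\vspace*{0.3cm}
\noindent AMS classification numbers: 62H15, 62G20.

\section{Introduction}\label{sec_intro}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) $d$-variate random vectors with a Lebesgue density. For $n\ge d+1$, put
\[
\overline X_n=\frac1n\sum_{j=1}^nX_j,\qquad
S_n=\frac1n\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^\top .
\]
The scaled residuals $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$ are defined almost surely. Starting from a characterization of the normal law by Volkmer \cite{vo}, Henze, Jim\'enez-Gamero and Meintanis \cite{hjm} based tests for multinormality on the process
\begin{equation}\label{un}
U_n(t)=\sqrt n\,\big(R_n(t)M_n(t)-1\big),\qquad t\in\RR^d,
\end{equation}
where
\begin{equation}\label{rm}
R_n(t)=\frac1n\sum_{j=1}^n\cos(t^\top Y_{n,j}),\qquad
M_n(t)=\frac1n\sum_{j=1}^n\exp(t^\top Y_{n,j}).
\end{equation}
Their main result, Theorem 5.1 of \cite{hjm}, is the weak convergence of $U_n$ under normality in a weighted $L^2$-space. (Statement numbers refer to the arXiv versions of the papers cited.)

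The difficulty is that the residuals are dependent and $M_n$ is unbounded. In \cite{hjm}, both transforms are expanded to second order, and the terms are then estimated one by one in the $L^2$-norm. This takes a Gumbel limit for $\max_{j\le n}\|X_j\|$, an integral inequality and three further propositions (Propositions 10.1--10.5 there), as well as the expansion of $S_n^{-1/2}$ from \cite{hw}. Related papers follow the same plan. For the univariate moment generating function, Henze and Koch \cite{hk} control the second-order remainder by explicit Gaussian integrals, square-exponential moments and the growth rate of the sample maximum. The multivariate version in \cite{hj} invokes the propositions of \cite{hjm}, and \cite{hv} again treats each term of a Taylor expansion in norm. For a survey see \cite{eh}, and for a recent spectral approach to univariate statistics built on the characteristic function see \cite{gpt}.

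In the proof given here, Taylor's formula is used only for fixed $t$, where its remainder is harmless. For the integration over $t$, a first-order bound that does not tend to zero is enough. Both steps rest on the inequality
\begin{equation}\label{square}
xy\ \le\ \frac{a x^2}{2}+\frac{y^2}{2a},\qquad x,y\in\RR,\quad a>0,
\end{equation}
with $a$ slightly larger than $1$.

Several ingredients are known. The linear approximation to $U_n$ is the one found in \cite{hjm}. Deducing convergence in $L^p$ from convergence at fixed arguments and a domination condition is a classical device, see Grinblat \cite{gr} and Cremers and Kadelka \cite{ck}. That estimating a parameter has no first-order effect when a mean derivative vanishes is familiar from Randles \cite{ra} and Pierce \cite{pi}. The boundedness in probability of the sum of the squared errors of the residuals is recorded in Proposition 1 of \cite{eh}. Finally, the mean value theorem is combined with the Cauchy--Schwarz inequality, on compact sets, in the proof of Theorem 5.4 of \cite{hj}. Our contribution is the bound (\ref{envelope}), which holds on all of $\RR^d$ and reduces the theorem to a calculation at a single point.

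Section \ref{sec_iid} states the theorem and its consequences for the test statistics. Section \ref{sec_garch} gives the version for GARCH models, and Section \ref{sec_concl} concludes. The proofs are in Section \ref{sec_app}, and they use no result of \cite{hjm}.

We write $\|\cdot\|$ for the Euclidean norm of a column vector and for the spectral norm of a matrix. Square roots of matrices are symmetric and positive definite, $\Id$ is the identity matrix, and $\vertk$ denotes convergence in distribution as $n\to\infty$. Beyond elementary probability and calculus, we need only the central limit theorem (CLT) in Hilbert spaces (\cite{bo}, Theorem 2.7): if $Z_1,Z_2,\ldots$ are i.i.d.\ centered random elements of a separable Hilbert space with $\BE\|Z_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^nZ_j$ converges in distribution to a centered Gaussian element with the covariance of $Z_1$.

\section{Asymptotic null distribution for i.i.d.\ data}\label{sec_iid}

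Put $w_\gamma(t)=\exp(-\gamma\|t\|^2)$, and let $\LL$ be the separable Hilbert space of real functions on $\RR^d$ with norm given by $\|f\|_{\LL}^2=\int f^2(t)w_\gamma(t)\,\dd t$. The paths of $U_n$ are continuous and grow at most exponentially, so $U_n$ is a random element of $\LL$. The following is Theorem 5.1 of \cite{hjm}.

\begin{thm}{\rm(Weak limit of $U_n$ for normal data)}\label{main}\\
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\mathrm N_d(\mu,\Sigma)$, where $\mu\in\RR^d$ and $\Sigma$ is positive definite, and let $\gamma>1$. Then $U_n\vertk W$ in $\LL$, where $W$ is a centered Gaussian element with covariance kernel
\[
C(s,t)=\e^{s^\top t}+\cosh(s^\top t)+2\cos(s^\top t)-s^\top t-4 .
\]
\end{thm}

The test statistics of \cite{hjm} are
\[
T_{n,\gamma}=\int U_n^2(t)\,w_\gamma(t)\,\dd t,\qquad
\widetilde T_{n,\gamma}=\int U_n(t)\,w_\gamma(t)\,\dd t .
\]

\begin{cor}\label{cor}
For data as in Theorem \ref{main}, the following hold.
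\begin{enumerate}
\item[a)] If $\gamma>1$, then $T_{n,\gamma}\vertk\|W\|_{\LL}^2$.
\item[b)] If $\gamma>1/2$, then $\widetilde T_{n,\gamma}\vertk\mathrm N(0,\sigma^2)$ with $\sigma^2=\iint C(s,t)w_\gamma(s)w_\gamma(t)\,\dd s\,\dd t$.
\end{enumerate}
\end{cor}

\noindent{\sc Proof}. Both parts follow from the continuous mapping theorem. For b), which \cite{hjm} states for $\gamma>1$, apply Theorem \ref{main} with some $\gamma'\in(1,2\gamma)$. The function $w_\gamma/w_{\gamma'}$ belongs to the space with weight $w_{\gamma'}$, and its inner product with $U_n$ is $\widetilde T_{n,\gamma}$.\bewend

\begin{rem}\label{sharp}\rm
The range $\gamma>1$ in Theorem \ref{main} cannot be enlarged. A Gaussian element satisfies $\BE\|W\|_{\LL}^2<\infty$, whereas $\int C(t,t)w_\gamma(t)\,\dd t=\infty$ if $\gamma\le1$.
\end{rem}

\begin{rem}\rm
Our proof also settles two points that are treated briefly in \cite{hjm}. First, an affine map of the data leaves $T_{n,\gamma}$ unchanged, but it acts on the argument of $U_n$ by a random orthogonal matrix. We therefore work with general $\mu$ and $\Sigma$. Second, the expansion of $U_n$ contains the product of the errors of $R_n$ and $M_n$, and $\LL$-bounds on two factors do not bound their product in $\LL$. Here the product is controlled by the pointwise bound (\ref{b0}).
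\end{rem}

\section{Asymptotic null distribution in GARCH models}\label{sec_garch}

Now let $(X_j)_{j\in\mathbb Z}$ be a strictly stationary solution of
\begin{equation}\label{garch}
X_j=H_j(\theta_0)\,\eps_j,\qquad H_j(\theta)=\Sigma^{1/2}(X_{j-1},X_{j-2},\ldots;\theta),\quad\theta\in\Theta\subseteq\RR^v .
\end{equation}
The innovations $\eps_j$ are i.i.d., and $X_j$ is measurable with respect to $\mathcal F_j=\sigma(\eps_u:u\le j)$. Write $\widetilde H_j(\theta)$ for the matrix obtained from $H_j(\theta)$ when the unobserved $X_0,X_{-1},\ldots$ are replaced by initial values. Given an estimator $\widehat\theta_n$, define $U_n^G$ by (\ref{un}) and (\ref{rm}) with the residuals
\[
Y_{n,j}=\widetilde H_j^{-1}(\widehat\theta_n)X_j,\qquad j=1,\ldots,n .
\]
With $\partial_k=\partial/\partial\theta_k$ and constants $c>0$ and $\varrho\in(0,1)$, we assume the following.
\begin{enumerate}
\item[(A.1)] $\sqrt n(\widehat\theta_n-\theta_0)=O_\PP(1)$.
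\item[(A.2)] $\sup_\Theta\|H_j^{-1}\|\le c$ and $\sup_\Theta\|\widetilde H_j^{-1}\|\le c$ almost surely.
\item[(A.3)] $\sup_\Theta\|H_j-\widetilde H_j\|\le c\varrho^j$ almost surely.
\item[(A.4)] $\BE\|X_j\|^\varsigma<\infty$ for some $\varsigma>0$.
\item[(A.5)] $H_j$ is twice continuously differentiable in $\theta$.
\item[(A.6)] There are a ball $V\subseteq\Theta$ centered at $\theta_0$ and numbers $p,r>1$, $q>2$ with $1/p+1/r\le1$ and $2/q+1/r\le1$ such that, for all $k$ and $\ell$, each of
\[
\sup_V\|H_j^{-1}\partial_k\partial_\ell H_j\|^p,\qquad
\sup_V\|H_j^{-1}\partial_kH_j\|^q,\qquad
\sup_V\|H_j(\theta_0)H_j^{-1}\|^r
\]
has finite expectation.
\end{enumerate}

\begin{thm}{\rm(Weak limit of $U_n^G$ for normal innovations)}\label{mainG}\\
In the model (\ref{garch}), suppose that $\eps_j$ has the law $\mathrm N_d(0,\Id)$, that (A.1)--(A.6) hold, and that $\gamma>1$. Then $U_n^G\vertk W_G$ in $\LL$, where $W_G$ is a centered Gaussian element with covariance kernel $C_G(s,t)=C(s,t)+s^\top t$.
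\end{thm}

\begin{rem}\rm
This is Theorem 7.1 of \cite{hjm}, where the stronger conditions $1/p+1/r=2/q+1/r=1/2$ are imposed. In that paper, (A.6) is printed with sums over $k$ and $\ell$ inside the norms. We read it as a condition on each summand, which is how the proof there uses it. The condition $\gamma>1$ is necessary for the reason given in Remark \ref{sharp}.
\end{rem}

\section{Conclusion}\label{sec_concl}

Both limit theorems follow from two properties of the residuals. The sum of their squared distances from an i.i.d.\ standard normal sample is bounded in probability, and one linear statistic is negligible for each fixed $t$. The first property alone controls the behavior for large $\|t\|$. The second holds because the effects of a change of scale on $R_n$ and on $M_n$ cancel to first order. For this reason only the rate of the estimators enters the proofs.

\section{Appendix: Technical proofs}\label{sec_app}

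The theorems are proved in Subsection \ref{proofs}, and Subsection \ref{aux} computes the Gaussian moments that are needed. Put $m(t)=\exp(\|t\|^2/2)$ and
\begin{align*}
h_t(x)&=\frac{\e^{t^\top x}}{m(t)}+m(t)\cos(t^\top x)-2-t^\top x,\\
g_t(x)&=\frac{\e^{t^\top x}}{m(t)}-m(t)\sin(t^\top x)-1 ,
\end{align*}
so that the gradient of $h_t$ at $x$ is $g_t(x)\,t$. Sums over $j$ run from $1$ to $n$ unless stated otherwise, and we often omit the argument $t$.

\subsection{Proofs}\label{proofs}

\noindent{\sc Proof} of Theorem \ref{main}.

\smallskip
\noindent\underline{Step 1: Reduction}.
Write $X_j=\mu+\Sigma^{1/2}\eps_j$ with i.i.d.\ $\mathrm N_d(0,\Id)$ vectors $\eps_j$, whose sample mean is $\overline\eps_n$. Then $\Delta_j:=Y_{n,j}-\eps_j=Q_n\eps_j+b_n$, where
\[
Q_n=S_n^{-1/2}\Sigma^{1/2}-\Id,\qquad b_n=-S_n^{-1/2}\Sigma^{1/2}\,\overline\eps_n .
\]
Both $Q_n$ and $b_n$ are $O_\PP(n^{-1/2})$, because this is true of $S_n-\Sigma$ and $\overline\eps_n$, and $S\mapsto S^{-1/2}$ is differentiable at $\Sigma$. Consequently,
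\begin{equation}\label{P1}
D_n:=\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}=O_\PP(1).
\end{equation}
Moreover,
\begin{equation}\label{P2}
\frac1{\sqrt n}\sum_jg_t(\eps_j)\Delta_j=o_\PP(1)\qquad\text{for each }t\in\RR^d .
\end{equation}
Indeed, the left-hand side is $\sqrt nQ_n\cdot n^{-1}\sum_jg_t(\eps_j)\eps_j+\sqrt n\,b_n\cdot n^{-1}\sum_jg_t(\eps_j)$, and both averages tend to zero by Proposition \ref{moments}\,a) and the law of large numbers.

In Steps 2--4 we show that
\begin{equation}\label{goal}
\|r_n\|_{\LL}=o_\PP(1),\quad\text{where}\quad
r_n(t)=U_n(t)-\frac1{\sqrt n}\sum_j\big(h_t(\eps_j)+t^\top Y_{n,j}\big).
\end{equation}
These steps use only (\ref{P1}), (\ref{P2}) and the fact that the $\eps_j$ are i.i.d.\ $\mathrm N_d(0,\Id)$.

The theorem follows from (\ref{goal}). By Proposition \ref{moments}\,b), the i.i.d.\ functions $t\mapsto h_t(\eps_j)$ are centered and have covariance kernel $C$. Their expected squared norm $\int C(t,t)w_\gamma(t)\,\dd t$ is finite, since $C(t,t)\le2\e^{\|t\|^2}$ and $\gamma>1$. As $\sum_jY_{n,j}=0$, the CLT and Slutsky's lemma give $U_n\vertk W$.

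\medskip
\noindent\underline{Step 2: A bound for all $t$}.
Fix $a$ with $1<a<(1+\gamma)/2$, and put
\[
\rho_j=\|\eps_j\|+D_n,\qquad K_n=\frac1n\sum_j\exp\Big(\frac{\rho_j^2}{2a}\Big)\ \ge\ 1 .
\]
For $x,y>0$, Markov's inequality gives
\[
\PP(K_n>y)\le\PP(D_n>x)+\frac1y\,\BE\exp\Big(\frac{(\|\eps_1\|+x)^2}{2a}\Big).
\]
The expectation is finite because $a>1$. Choosing first $x$ and then $y$ large, we see from (\ref{P1}) that $K_n=O_\PP(1)$. By (\ref{square}),
\begin{equation}\label{key}
\frac1n\sum_j\e^{k\|t\|\rho_j}\le K_n\,m(t)^{ak^2},\qquad t\in\RR^d,\quad k>0 .
\end{equation}
Each point of the segment from $\eps_j$ to $Y_{n,j}$ has norm at most $\rho_j$. The case $k=1$ thus yields
\begin{equation}\label{b0}
0\le M_n\le K_nm^a,\qquad\text{and hence}\qquad|M_n-m|\le K_nm^a .
\end{equation}
Define $R_n^\circ$ and $M_n^\circ$ by (\ref{rm}) with $\eps_j$ in place of $Y_{n,j}$. The mean value theorem, the Cauchy--Schwarz inequality and the case $k=2$ of (\ref{key}) give
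\begin{align}
\sqrt n\,|R_n-R_n^\circ|&\le\frac{\|t\|}{\sqrt n}\sum_j\|\Delta_j\|\le\|t\|D_n,\label{b1}\\
\sqrt n\,|M_n-M_n^\circ|&\le\frac{\|t\|}{\sqrt n}\sum_j\|\Delta_j\|\,\e^{\|t\|\rho_j}\le\|t\|D_nK_n^{1/2}m^{2a}.\label{b2}
\end{align}
Next, let $\beta_n=\sqrt n(R_n^\circ-1/m)$. This is $n^{-1/2}$ times a sum of $n$ i.i.d.\ centered variables that are bounded by $2$ and have variance at most $1$. Therefore
\begin{equation}\label{b3}
\BE\beta_n^4(t)\le\frac{4n+3n(n-1)}{n^2}\le4 .
\end{equation}
From the definitions,
\begin{align*}
&U_n=\sqrt n\Big(\frac{M_n}{m}-1\Big)+M_n\sqrt n\,(R_n-R_n^\circ)+M_n\beta_n,\\
&\frac1{\sqrt n}\sum_j\big(h_t(\eps_j)+t^\top Y_{n,j}\big)=\sqrt n\Big(\frac{M_n^\circ}{m}-1\Big)+m\beta_n+\frac1{\sqrt n}\sum_jt^\top\Delta_j .
\end{align*}
Subtracting, we obtain
\begin{equation}\label{dec}
r_n=\frac{\sqrt n(M_n-M_n^\circ)}{m}+M_n\sqrt n(R_n-R_n^\circ)-\sum_j\frac{t^\top\Delta_j}{\sqrt n}+(M_n-m)\beta_n .
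\end{equation}
By (\ref{b0})--(\ref{b2}) and $a\le2a-1$, each of the first three terms is at most $\|t\|D_nK_nm^{2a-1}$ in absolute value, and the last is at most $K_nm^{2a-1}|\beta_n|$. Thus
\begin{equation}\label{envelope}
|r_n(t)|\le K_n(1+D_n)\,\big(3\|t\|+|\beta_n(t)|\big)\,m(t)^{2a-1},\qquad t\in\RR^d .
\end{equation}

\medskip
\noindent\underline{Step 3: Convergence for fixed $t$}.
Rewrite (\ref{dec}) as
\[
r_n=\frac1{\sqrt n}\sum_j\big(h_t(Y_{n,j})-h_t(\eps_j)\big)+(M_n-m)\big(\sqrt n(R_n-R_n^\circ)+\beta_n\big).
\]
In the product, the first factor is $o_\PP(1)$ by (\ref{b2}) and the law of large numbers, and the second is $O_\PP(1)$ by (\ref{b1}) and (\ref{b3}). To treat the sum, regard $h_t(x)$ as a function of $u=t^\top x$. Its second derivative $\e^u/m-m\cos u$ is at most $2m\e^{|u|}$ in absolute value, so Taylor's formula gives
\[
\frac1{\sqrt n}\sum_j\big|h_t(Y_{n,j})-h_t(\eps_j)-g_t(\eps_j)\,t^\top\Delta_j\big|
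\le\frac{m\|t\|^2D_n^2}{\sqrt n}\,\max_{j\le n}\e^{\|t\|\rho_j}.
\]
By the case $k=4$ of (\ref{key}), the maximum is at most $(nK_n)^{1/4}m^{4a}$. The right-hand side is therefore $O_\PP(n^{-1/4})$, and (\ref{P2}) shows that $r_n(t)=o_\PP(1)$.

\medskip
\noindent\underline{Step 4: Dominated convergence}.
Put $q_n=r_n/\big(K_n(1+D_n)\big)$. By (\ref{envelope}), (\ref{b3}) and Minkowski's inequality,
\[
\BE q_n^2(t)\le\big(\BE q_n^4(t)\big)^{1/2}\le(3\|t\|+2)^2\,\e^{(2a-1)\|t\|^2}.
\]
For fixed $t$, the variables $q_n^2(t)$ tend to zero in probability by Step 3. They are uniformly integrable, since their second moments are bounded. Hence $\BE q_n^2(t)\to0$. The displayed bound is integrable against $w_\gamma$ because $2a-1<\gamma$. Fubini's theorem and dominated convergence now yield
\[
\BE\|q_n\|_{\LL}^2=\int\BE q_n^2(t)\,w_\gamma(t)\,\dd t\ \longrightarrow\ 0 .
\]
Since $K_n(1+D_n)=O_\PP(1)$, this proves (\ref{goal}) and the theorem.\bewend

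\bigskip
\noindent{\sc Proof} of Theorem \ref{mainG}.
We verify (\ref{P1}) and (\ref{P2}) for $\Delta_j=Y_{n,j}-\eps_j$. Put $G_j(\theta)=H_j^{-1}(\theta)H_j(\theta_0)$ and $A_{jk}=H_j^{-1}\partial_kH_j$. Then $H_j^{-1}(\theta)X_j=G_j(\theta)\eps_j$, $G_j(\theta_0)=\Id$, and
\[
\partial_kG_j=-A_{jk}G_j,\qquad
\partial_k\partial_\ell G_j=\big(A_{jk}A_{j\ell}+A_{j\ell}A_{jk}-H_j^{-1}\partial_k\partial_\ell H_j\big)G_j .
\]
As $G_j^\top=H_j(\theta_0)H_j^{-1}$, (A.6) and H\"older's inequality show that
$L_j=\sum_{k,\ell}\sup_V\|\partial_k\partial_\ell G_j\|$
is integrable. Also, $B_{jk}=A_{jk}(\theta_0)$ is square integrable. Both $L_j$ and $B_{jk}$ are $\mathcal F_{j-1}$-measurable and thus independent of $\eps_j$, and their laws do not depend on $j$.

Let $\tau=(\tau_1,\ldots,\tau_v)^\top=\widehat\theta_n-\theta_0$, and define $\eta_j$ by
\begin{equation}\label{expG}
\Delta_j=-\sum_{k=1}^v\tau_kB_{jk}\eps_j+\eta_j .
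\end{equation}
The event $\{\widehat\theta_n\in V\}$ has probability tending to one. On this event, Taylor's formula for $G_j$, the identity $\widetilde H_j^{-1}-H_j^{-1}=\widetilde H_j^{-1}(H_j-\widetilde H_j)H_j^{-1}$, (A.2) and (A.3) give
\[
\sum_j\|\eta_j\|\le\|\tau\|^2\sum_jL_j\|\eps_j\|+c^3\sum_{j=1}^\infty\varrho^j\|X_j\| .
\]
The first term on the right is $O_\PP(1)$ by (A.1) and Markov's inequality. The series is almost surely finite: we may take $\varsigma\le1$ in (A.4), and then its moment of order $\varsigma$ is at most $\BE\|X_1\|^\varsigma\sum_{j\ge1}\varrho^{j\varsigma}$. Hence $\sum_j\|\eta_j\|=O_\PP(1)$, and (\ref{P1}) follows from
\[
D_n\le\sum_{k=1}^v|\tau_k|\Big(\sum_j\|B_{jk}\eps_j\|^2\Big)^{1/2}+\sum_j\|\eta_j\| .
\]

Now let $f=g_t$ or $f=1$. In both cases $\BE[f(\eps_1)\eps_1]=0$ and $\BE f^4(\eps_1)<\infty$. By (\ref{expG}),
\[
\frac1{\sqrt n}\sum_jf(\eps_j)\Delta_j
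=-\sum_{k=1}^v\sqrt n\,\tau_k\cdot\frac1n\sum_jf(\eps_j)B_{jk}\eps_j+\frac1{\sqrt n}\sum_jf(\eps_j)\eta_j .
\]
The vectors $f(\eps_j)B_{jk}\eps_j$ are martingale differences with a common finite second moment, so their average is $o_\PP(1)$. The last term is $O_\PP(n^{-1/4})$, because $\BE\max_{j\le n}f^4(\eps_j)\le n\BE f^4(\eps_1)$ and $\sum_j\|\eta_j\|=O_\PP(1)$. The left-hand side is therefore $o_\PP(1)$.

The choice $f=g_t$ gives (\ref{P2}), so Steps 2--4 above yield (\ref{goal}) for $U_n^G$. The choice $f=1$ gives $n^{-1/2}\sum_j\Delta_j=o_\PP(1)$. Since $t\mapsto\|t\|$ belongs to $\LL$, we arrive at
\[
U_n^G(t)=\frac1{\sqrt n}\sum_j\big(h_t(\eps_j)+t^\top\eps_j\big)+o_\PP(1)\qquad\text{in }\LL .
\]
By Proposition \ref{moments}\,b), the summands are centered with covariance kernel $C_G$. As $C_G(t,t)\le2\e^{\|t\|^2}$ and $\gamma>1$, the CLT completes the proof.\bewend

\subsection{An auxiliary result}\label{aux}

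\begin{prop}\label{moments}
Let $\eps$ have the law $\mathrm N_d(0,\Id)$, and let $s,t\in\RR^d$. Then
\begin{enumerate}
\item[a)] $\BE g_t(\eps)=0$ and $\BE[g_t(\eps)\eps]=0$,
\item[b)] $\BE h_t(\eps)=0$, $\BE[h_t(\eps)\eps]=0$ and $\BE[h_s(\eps)h_t(\eps)]=C(s,t)$.
\end{enumerate}
\end{prop}

\noindent{\sc Proof}. For $z\in\mathbb C^d$, put $E_z=\exp(z^\top\eps-z^\top z/2)$. The formula $\BE\exp(z^\top\eps)=\exp(z^\top z/2)$ and its derivative give
\[
\BE E_z=1,\qquad\BE[E_z\eps]=z,\qquad\BE[E_zE_{z'}]=\exp(z^\top z').
\]
Since $g_t(\eps)=E_t-\mathrm{Im}\,E_{\ii t}-1$, we have $\BE g_t(\eps)=1-0-1=0$ and $\BE[g_t(\eps)\eps]=t-t=0$, which is a).

For b), write $h_t(\eps)=F_t-2-t^\top\eps$ with $F_t=E_t+(E_{\ii t}+E_{-\ii t})/2$. Then
\[
\BE F_t=2,\qquad\BE[F_t\eps]=t,\qquad\BE[F_sF_t]=\e^{s^\top t}+2\cos(s^\top t)+\cosh(s^\top t).
\]
The first two assertions of b) follow at once, and
$\BE[h_s(\eps)h_t(\eps)]=\BE[F_sF_t]-4-s^\top t=C(s,t)$.\bewend

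\end{document}
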